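# A Square-Root Law for the Number of Steps of the Lasso Path in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection criteria for high-dimensional regression are commonly evaluated along the Lasso path, which is believed to have about as many steps as there are measurements. We show that this belief fails at high signal-to-noise ratio (SNR), and we find the law that replaces it. Consider $m$ measurements, $N$ independent standard Gaussian regressors and white Gaussian noise, where $m$ is large and $2m\le N\le\exp(m^{1/3})$. Let the parameter vector be deterministic, with at most $m/\ell$ nonzero entries, where $\ell=\ln(eN/m)$. Among such vectors with SNR at most $R$, the largest expected number of steps is $m\sqrt{\ln R}$ up to absolute constants. This holds for all $R$ between a fixed power of $\ell$ and $\exp(m/\ell^2)$. For larger $R$, the number saturates at $m^{3/2}$, up to factors logarithmic in $N$. The lower bound is attained by vectors that $\ell_1$ minimization recovers from noise-free data.

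**Index Terms:** Model selection, Lasso, least angle regression, homotopy, high signal-to-noise ratio, average-case complexity.

## I. Introduction

Selecting a sparse linear model from $m$ measurements and $N\gg m$ regressors requires a criterion that ranks the models and a search that proposes them. The extended Bayesian information criterion [1] is consistent as $m\to\infty$. Owrang and Jansson [2] introduced the extended Fisher information criterion (EFIC), which is also consistent as the noise variance tends to zero, and a scale-invariant version followed in [3]. Since exhaustive search is out of reach, [2] scores the supports on the Lasso path [4], which the homotopy or modified-LARS algorithm [5], [6] produces step by step. Each step is cheap, so the cost of visiting all these supports is decided by the number of steps. The analysis in [2] covers the criterion at high SNR, but not this search.

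Experience suggests that the number of steps is linear in the size of the problem [7], and for very sparse vectors and incoherent regressors it equals the sparsity [8]. In the worst case, however, it is exponential [9]. Smoothed analysis narrows this gap when $m\ge N$ and the response is fixed. If the regressors are perturbed by Gaussian noise of variance $\varsigma^2/m$, Li and Singer [10] bound the number of steps by $\mathrm O(m^{1.1}(N/\delta\varsigma)^6)$ with probability $1-\delta$. Sharma [11] bounds its expectation by $\mathrm O(mN^{5/2}\varsigma^{-2})$ times a logarithm. These results do not cover $N>m$ or a response generated by the regressors, and they say nothing about the role of the SNR.

In this paper, we determine that role for independent Gaussian regressors, under the restrictions on $N$ and on the sparsity given in (2). Theorem 1 bounds the expected number of steps by $m$ times the square root of the logarithm of the SNR, once the SNR exceeds $\ln(eN/m)$. It also gives a bound that is uniform in the noise level. Theorem 2 shows that the square root is attained, until the number of steps reaches $m^{3/2}$ up to logarithmic factors. Hence the path can be polynomially longer than $m$ even for Gaussian regressors and recoverable signals.

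Both proofs rest on one observation. The dual solution of the Lasso has bounded energy as a function of $\ln\lambda$, whereas the number of steps is governed by its length. A curve of bounded energy can travel a distance of order $\sqrt T$ in time $T$, and the available time is the logarithm of the SNR. Counting steps as level crossings after conditioning on the other columns is also the method of [11]. The remaining borrowed tools are credited where they are used.

We write $C$ and $c$ for positive absolute constants that may change between lines, and $f\asymp g$ for $cg\le f\le Cg$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $t_\pm=\max(\pm t,0)$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The most frequent symbols are listed below.

| Symbol | Meaning |
|---|---|
| $\mathcal S$, $\mathcal I$ | true support, active set of the Lasso |
| $k$, $\nu$ | $\lvert\mathcal I\rvert$ and $m-\lvert\mathcal I\rvert$ |
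| $\boldsymbol\Pi_{\mathcal I}^\perp$ | projection onto the null space of $\mathbf A_{\mathcal I}^T$ |
| $\tau$ | $-\ln\lambda$ |
| $\mathbf u$, $\mathbf v$ | dual solution and its derivative in $\tau$ |
| $\rho$, $L$ | $\lVert\mathbf u\rVert$ and $1/\rho$ |
| $Z$ | number of steps of the path |

## II. The Lasso Path for Gaussian Regressors

Let
$$
\mathbf y=\mathbf A\mathbf x+\sigma\boldsymbol\epsilon,\tag{1}
$$
where the entries of $\mathbf A\in\mathbb R^{m\times N}$ and $\boldsymbol\epsilon\in\mathbb R^m$ are independent $\mathcal N(0,1)$ variables. The vector $\mathbf x$ is deterministic with support $\mathcal S$, and $\sigma>0$. Throughout, $m$ exceeds an absolute constant and
$$
2m\le N\le\exp(m^{1/3}),\qquad |\mathcal S|\le m/\ell,\qquad \ell=\ln(eN/m).\tag{2}
$$
For large $m$, this includes the regime $N=m^d$, $d>1$, of [2].

We put $\mathrm{SNR}=\|\mathbf x\|^2/\sigma^2$. The *number of scales* $H$ is the least number of intervals of the form $[t,Nt]$ that cover
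$$
\mathcal Z=\{\sigma\}\cup\{|x_j|:\ |x_j|>\sigma\}.
$$
Clearly $H\le|\mathcal S|+1$.

The Lasso estimate is
$$
\hat{\mathbf x}(\lambda)=\arg\min_{\mathbf z}\ \tfrac12\|\mathbf y-\mathbf A\mathbf z\|^2+\lambda\|\mathbf z\|_1 .
$$
Almost surely it is unique and piecewise linear in $\lambda$, with at most $m$ nonzero entries [12].

Almost surely, variables also enter and leave one at a time, and transversally. Indeed, for a set $\mathcal J$ of tight constraints with signs $\mathbf s$, the coefficients are $(\mathbf A_{\mathcal J}^T\mathbf A_{\mathcal J})^{-1}(\mathbf A_{\mathcal J}^T\mathbf y-\lambda\mathbf s)$. Two of them vanish at the same $\lambda$, or one vanishes identically, only if $\mathbf y$ lies in a proper subspace determined by $\mathbf A$.

Let $Z$ be the total number of entries and exits as $\lambda$ decreases from $\infty$ to $0$. Entries exceed exits by at most $m$, so
$$
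Z\le m+2\,(\text{number of exits}).\tag{3}
$$

### A. The Dual Path

The vector $\mathbf u(\tau)=(\mathbf y-\mathbf A\hat{\mathbf x})/\lambda$ is the Euclidean projection of $e^\tau\mathbf y$ onto
$$
\mathcal P=\{\mathbf u:\|\mathbf A^T\mathbf u\|_\infty\le1\}.
$$
In particular, $\rho\le\|\mathbf y\|/\lambda$. Between two steps, $\mathbf u$ is a fixed vector in the range of $\mathbf A_{\mathcal I}$ plus $e^\tau\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y$. Therefore
$$
\mathbf v=\boldsymbol\Pi_{\mathcal I}^\perp\mathbf u=\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y/\lambda,\qquad \frac{d\ln\rho}{d\tau}=\frac{\|\mathbf v\|^2}{\rho^2}\le1.\tag{4}
$$

### B. Deleting a Column

The *reduced problem $j$* has the same $\mathbf y$, but column $j$ is removed from $\mathbf A$. Its quantities carry a superscript $(j)$. It is again of the form (1), with $N-1$ columns and noise variance $\sigma^2+x_j^2$. Its SNR is no larger, and it has at most $H+1$ scales. By the optimality conditions,
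$$
j\notin\mathcal I\iff|\mathbf a_j^T\mathbf u^{(j)}|\le1,\tag{5}
$$
and in that case the two problems have the same solution.

If $x_j=0$, then $\mathbf a_j$ is independent of the curve $\mathbf u^{(j)}$. The steps that involve $j$ are then the crossings of $\pm1$ by the Gaussian process $\mathbf a_j^T\mathbf u^{(j)}(\tau)$.

Rice's formula [13] gives the intensity of these crossings as the density of the process at the level times the conditional mean of the absolute derivative. For exits, only the inward part of the derivative is counted. Dropping superscripts, the density at $1$ is $L\phi(L)$. The conditional derivative is Gaussian, with mean $L\|\mathbf v\|^2/\rho\ge0$ and variance $\|\mathbf v\|^2(1-\|\mathbf v\|^2/\rho^2)$. Its second moment is at least $\min(1,L^2)\|\mathbf v\|^2$. Hence, for $j\notin\mathcal S$,
$$
\mathbb E[\text{exits of }j]\le\int\mathbb E^{(j)}\big[L\phi(L)\|\mathbf v\|\big]\,d\tau,\tag{6}
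$$
$$
\mathbb E[\text{steps of }j]\ge c\int\mathbb E^{(j)}\big[L\phi(L)\min(1,L)\|\mathbf v\|\big]\,d\tau.\tag{7}
$$

## III. Analysis of the Number of Steps

### A. The Joint Law Along the Path

For $j\in\mathcal S$, the curve $\mathbf u^{(j)}$ depends on $\mathbf a_j$ through $\mathbf y$, so the preceding argument does not apply. We replace it by an exact description of the path averaged over time. A related change of variables, for fixed $\mathbf A$ and $\lambda$, appears in [14].

Fix a set $\mathcal I$ with $1\le k\le m-1$ and a sign vector $\mathbf s$. Treat the noise as a column, $\mathbf a_0=\boldsymbol\epsilon$ with $x_0=\sigma$, and put
$$
\mathcal T=\{0,\dots,N\}\setminus\mathcal I,\qquad X=\|\mathbf x_{\mathcal T}\|,\qquad \mathbf p=\mathbf x_{\mathcal T}/X .
$$
For every $\tau$, let $\omega=(\mathbf z,\mathbf u)$ solve
$$
\mathbf A_{\mathcal I}^T\mathbf u=\mathbf s,\qquad \mathbf A_{\mathcal I}\mathbf z+\lambda\mathbf u=\mathbf y .
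$$
Define $\mathbf v=\boldsymbol\Pi_{\mathcal I}^\perp\mathbf u$ and
$$
\hat{\mathbf u}=\mathbf u/\rho,\quad\boldsymbol\gamma=L\mathbf s,\quad\mathbf h=\mathbf x_{\mathcal I}-\mathbf z,\quad\boldsymbol\xi=\mathbf A_{\mathcal T}^T\hat{\mathbf u},\quad\mathbf A'=(\mathbf I-\hat{\mathbf u}\hat{\mathbf u}^T)\mathbf A .
$$
The pair $(\mathcal I,\mathbf s)$ is the signed support at $\tau$ exactly when
$$
\operatorname{sign}\mathbf z=\mathbf s\quad\text{and}\quad|\xi_i|\le L\ \text{ for all } i\in\mathcal T\setminus\{0\}.\tag{8}
$$
Omitting the constraint on $\xi_j$ gives the same statement for the reduced problem $j$.

**Lemma 1.** *Under the product of Lebesgue measure in $\tau$ and the law of $(\mathbf A,\boldsymbol\epsilon)$, the distribution of $(\omega,\boldsymbol\xi,\mathbf A')$ has the form*
$$
\mu(d\omega)\,\big(\boldsymbol\gamma^T\mathbf h+\mathbf x_{\mathcal T}^T\boldsymbol\xi\big)_+^{\nu-1}e^{-\|\boldsymbol\xi\|^2/2}\,d\boldsymbol\xi\ Q_\omega(d\mathbf A').\tag{9}
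$$
*Here $t_+^0$ is the indicator of $t>0$, and $Q_\omega$ is a probability measure that does not depend on $\boldsymbol\xi$. For fixed $(\omega,\boldsymbol\xi)$ and $j\in\mathcal T$,*
$$
\mathbb E_{Q_\omega}\frac{\|\mathbf v\|^2}{\rho^2}=\vartheta^2:=\frac{\nu}{\nu+kL^2+(\boldsymbol\gamma^T\mathbf h/X)^2},\tag{10}
$$
$$
\mathbb E_{Q_\omega}\big(\operatorname{sign}(\xi_j)\,\mathbf a_j^T\mathbf v\big)_-\le\rho\,\vartheta\,q_j,\qquad q_j:=1+\sqrt\nu\,|p_j|.\tag{11}
$$

*Proof.* Write $\mathbf A_{\mathcal T}=\mathbf b\mathbf p^T+\boldsymbol\Xi$, where $\mathbf b=\mathbf A_{\mathcal T}\mathbf p\sim\mathcal N(\mathbf 0,\mathbf I)$. The matrix $\boldsymbol\Xi$ is independent of $(\mathbf A_{\mathcal I},\mathbf b)$ and has independent $\mathcal N(\mathbf 0,\mathbf I-\mathbf p\mathbf p^T)$ rows. Let $\mathbf G=\mathbf A_{\mathcal I}^T\mathbf A_{\mathcal I}$.

For fixed $\mathbf A_{\mathcal I}$ and $\lambda$, the relation $X\mathbf b=\lambda\mathbf u-\mathbf A_{\mathcal I}\mathbf h$ is an affine bijection between $\mathbf b$ and $(\mathbf z,\mathbf u)$, where $\mathbf u$ ranges over $\{\mathbf A_{\mathcal I}^T\mathbf u=\mathbf s\}$. If $d\mathcal H$ is the volume element of this $\nu$-dimensional affine space, then
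$$
d\mathbf b=X^{-m}\lambda^\nu\sqrt{\det\mathbf G}\;d\mathbf z\,d\mathcal H(\mathbf u).
$$
Next, apply the coarea formula to the smooth constraint $\mathbf A_{\mathcal I}^T\mathbf u=\mathbf s$, once in $\mathbf u$ and once in $\mathbf A_{\mathcal I}$. This gives
$$
(\det\mathbf G)^{-1/2}\,d\mathbf A_{\mathcal I}\,d\mathcal H(\mathbf u)=\rho^{-k}\,d\mathbf u\,d\mathbf A_{\mathcal I}' ,
$$
where $\mathbf A_{\mathcal I}=\hat{\mathbf u}\boldsymbol\gamma^T+\mathbf A_{\mathcal I}'$ and the columns of $\mathbf A'_{\mathcal I}$ range over $\hat{\mathbf u}^\perp$.

Now split $\mathbf b=b_0\hat{\mathbf u}+\mathbf b'$, so that
$$
\lambda\rho=\boldsymbol\gamma^T\mathbf h+Xb_0,\qquad\mathbf b'=-\mathbf A_{\mathcal I}'\mathbf h/X .\tag{12}
$$
For fixed $\omega$, replace the variable $\tau$ by $b_0$. Up to a factor that depends only on $\omega$, the joint density of $(b_0,\mathbf A'_{\mathcal I})$ is
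$$
(\boldsymbol\gamma^T\mathbf h+Xb_0)_+^{\nu-1}e^{-b_0^2/2}\cdot\det\mathbf G\;\exp\Big(-\tfrac12\|\mathbf A'_{\mathcal I}\|_F^2-\tfrac{1}{2X^2}\|\mathbf A'_{\mathcal I}\mathbf h\|^2\Big),
$$
with $\mathbf G=\boldsymbol\gamma\boldsymbol\gamma^T+\mathbf A_{\mathcal I}'^T\mathbf A_{\mathcal I}'$. Moreover, $\boldsymbol\xi=b_0\mathbf p+\boldsymbol\Xi^T\hat{\mathbf u}$, and $\boldsymbol\Xi^T\hat{\mathbf u}$ is independent of $\boldsymbol\Xi'=(\mathbf I-\hat{\mathbf u}\hat{\mathbf u}^T)\boldsymbol\Xi$. This proves (9).

Under $Q_\omega$, the law of $\mathbf A'_{\mathcal I}$ is that of $m-1$ independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows, reweighted by $\det\mathbf G$, where $\boldsymbol\Sigma^{-1}=\mathbf I+\mathbf h\mathbf h^T/X^2$. Computing the Gram determinant of $[\mathbf A_{\mathcal I},\hat{\mathbf u}]$ in two ways gives
$$
\|\mathbf v\|^2/\rho^2=\det(\mathbf A_{\mathcal I}'^T\mathbf A_{\mathcal I}')/\det\mathbf G .
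$$
The left side of (10) is therefore the ratio of the expectations of these two determinants under the unweighted Gaussian law.

After whitening and rotating, they become $\det\mathbf M$ and $\det\mathbf M+(\boldsymbol\gamma^T\boldsymbol\Sigma^{-1}\boldsymbol\gamma)\det\mathbf M_1$. Here $\mathbf M$ is a standard $k\times k$ Wishart matrix with $m-1$ degrees of freedom, and $\mathbf M_1$ is a principal submatrix of order $k-1$. Since $\mathbb E\det\mathbf M=\nu\,\mathbb E\det\mathbf M_1$, we obtain (10).

Finally, $\hat{\mathbf u}^T\mathbf v=\|\mathbf v\|^2/\rho$. Together with $\mathbf A_{\mathcal I}^T\mathbf v=\mathbf 0$ and (12), this yields
$$
\frac{\mathbf a_j^T\mathbf v}{\rho}=\frac{\|\mathbf v\|^2}{\rho^2}\Big(\xi_j+p_j\frac{\boldsymbol\gamma^T\mathbf h}{X}\Big)+\frac{\boldsymbol\Xi_j'^T\mathbf v}{\rho}.
$$
The term containing $\xi_j$ has the sign of $\xi_j$ and can be dropped from the negative part. The next term contributes at most $\vartheta^2|p_j||\boldsymbol\gamma^T\mathbf h|/X\le\vartheta\sqrt\nu|p_j|$. Given $\mathbf A'_{\mathcal I}$, the last term is centered Gaussian with variance at most $\|\mathbf v\|^2/\rho^2$, so it contributes at most $\vartheta$. ∎

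From now on, $\vartheta$ is evaluated at the actual signed support, with $\vartheta=1$ if $k=0$ and $\vartheta=0$ if $k=m$. By (8) and (12), both the support constraints and $\tau$ are functions of $(\omega,\boldsymbol\xi)$. Thus, for $F\ge0$ and almost every $\tau$,
$$
\mathbb E\big[F(\rho)\|\mathbf v\|^2/\rho^2\big]=\mathbb E\big[F(\rho)\vartheta^2\big].\tag{13}
$$

### B. An Upper Bound for Every Noise Level

**Theorem 1.** *Under (1) and (2),*
$$
\mathbb EZ\le C\,m\sqrt{\min\big\{\ln\big(\ell(1+\mathrm{SNR})\big),\ H\ln N\big\}} .
$$

*Proof.* Let $\Gamma$ denote the minimum under the square root. We first bound an integral that measures the length of the dual path. We then use it to count the exits of the columns outside $\mathcal S$, and finally of those in $\mathcal S$.

*The length of the dual path:* Put $\zeta=1+L/\sqrt\ell$ and
$$
\Psi(\tau)=\mathbb E\Big[\tfrac Nm\bar\Phi(L)+\ln(1+\sqrt\ell\,\rho)\Big].
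$$
By Lemma 2 in the Appendix, $0\le\Psi\le C$. By (4) and (13),
$$
\Psi'=\mathbb E\big[W\|\mathbf v\|^2/\rho^2\big]=\mathbb E[W\vartheta^2],\qquad W=\tfrac NmL\phi(L)+\zeta^{-1}.\tag{14}
$$
We claim that, for the full problem and for every reduced problem,
$$
\int\sqrt{\Psi'}\,d\tau\le C\sqrt\Gamma .\tag{15}
$$
By the Cauchy–Schwarz inequality, a set of times of measure $T$ contributes at most $C\sqrt T$. It remains to show that little happens outside a suitable set.

First, let $V=\|\mathbf x\|^2+\sigma^2$ and $t=\lambda/\sqrt{\ell mV}$, and suppose that $t\ge4$. Since $\mathbf y\sim\mathcal N(\mathbf 0,V\mathbf I)$, we have $\|\mathbf y\|^2\le tmV$ except with probability $e^{-mt/5}$. On that event $L^2\ge t\ell$. Also, $\sqrt\ell\,\mathbb E\rho\le1/t$. Hence
$$
\Psi\le e^{\ell}\big(e^{-t\ell/2}+e^{-mt/5}\big)+1/t\le C/t .
$$
Summing over unit intervals of $\tau$, the range $t\ge4$ contributes at most $C$ to (15).

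Second, $L\phi(L)\le(1+L^2)\bar\Phi(L)$, and $W\le C$ when $L^2>4\ell$. Lemma 2 therefore gives $\mathbb EW^2\le C\ell^2$. By (10), $\vartheta^4\le\vartheta^2\le(\nu/m)(1+\rho^2)$. Two applications of the Cauchy–Schwarz inequality and Lemma 2 give
$$
\Psi'\le C\ell\,(\mathbb E\nu/m)^{1/4}\le C\ell\,\big(\lambda/(\sigma\sqrt m)\big)^{1/4}.
$$
So the range $\lambda\le\sigma\sqrt m/\ell^4$ also contributes at most $C$. The times between the two ranges have measure at most $C\ln(\ell V/\sigma^2)$. This proves (15) for the first term in $\Gamma$.

For the second term, note that $WL\le2N$, so $\Psi'\le2N\,\mathbb E\|\mathbf v\|$. Let $\delta(\lambda)=\min_{z\in\mathcal Z}|\ln(\lambda/z)|$. We show that
$$
\mathbb E\|\mathbf v\|\le Cm\,e^{-\delta(\lambda)/2}.\tag{16}
$$
If $\lambda<\sigma$, this follows from $\|\mathbf v\|\le\rho\,\mathbf 1\{\nu\ge1\}$ and Lemma 2. If $\lambda\ge\sigma$, call $j$ large when $|x_j|>\lambda$. By (5) and Lemma 2, a large $j$ satisfies
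$$
\Pr\{j\notin\mathcal I,\ \nu\ge1\}\le\mathbb E\nu^{(j)}\le C\lambda\sqrt m/|x_j| .
$$
Unless one of these events occurs, either $\mathbf v=\mathbf 0$ or all large columns are active. In both cases, (4) gives
$$
\|\mathbf v\|\le\lambda^{-1}\Big\|\sigma\boldsymbol\epsilon+\sum_{|x_j|\le\lambda}x_j\mathbf a_j\Big\|,
$$
whose mean is at most $Cm\,e^{-\delta(\lambda)}$. On the union of those events, use $\|\mathbf v\|\le\rho$ and the Cauchy–Schwarz inequality. This proves (16).

Now enlarge each of the $H$ covering intervals by a factor $N^8$ on both sides. The corresponding times have measure at most $17H\ln N$. By (16), the remaining times contribute at most $CHN\cdot N^{-2}\le C$. This completes the proof of (15).

*The columns outside $\mathcal S$:* We have $\phi(L)/L\le(1+\rho^2)\bar\Phi(L)$, so Lemma 2 gives $\mathbb E[\frac Nm\phi(L)/L]\le C$. In a reduced problem, the Cauchy–Schwarz inequality and (14) then give
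$$
\tfrac Nm\,\mathbb E\big[L\phi(L)\|\mathbf v\|\big]\le\Big(\mathbb E\big[\tfrac Nm\phi(L)/L\big]\Big)^{1/2}\sqrt{\Psi'}\le C\sqrt{\Psi'} .
$$
By (6) and (15), these columns have at most $Cm\sqrt\Gamma$ expected exits in total.

*The columns in $\mathcal S$:* Fix $j\in\mathcal S$. Just after an exit of $j$, we have $1\le k\le m-1$, and $|\mathbf a_j^T\mathbf u|$ decreases strictly from $1$. The number of exits of $j$ is therefore at most
$$
\liminf_{\varepsilon\to0}\frac1\varepsilon\int\mathbf 1\big\{j\notin\mathcal I,\ 1\le k<m,\ 1-\varepsilon<|\mathbf a_j^T\mathbf u|<1\big\}\big(\operatorname{sign}(\xi_j)\,\mathbf a_j^T\mathbf v\big)_-\,d\tau .
$$
Take expectations, using Fatou's lemma, and apply Lemma 1 to each $(\mathcal I,\mathbf s)$. With $\omega$ and the other coordinates of $\boldsymbol\xi$ fixed, the density of $\xi_j$ is proportional to
$$
w(t)=(\alpha+x_jt)_+^{\nu-1}e^{-t^2/2}
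$$
for some real $\alpha$. The indicator confines $\xi_j$ to a set of length $2\varepsilon L$. By (11), for $\varepsilon\le1/4$, the integral over $\xi_j$ divided by $\varepsilon$ is at most
$$
2\vartheta q_j\sup_{3L/4\le|t|\le L}w(t).\tag{17}
$$

Call $\omega$ *regular* if $\nu\ge2$ and $L^2\le18\nu$. Put $\eta_j=(q_j\zeta)^{1/4}\ge1$. For regular $\omega$, we have $(L+\eta_j)^2\le C(\nu-1)$. So Lemma 3(ii) applies with $\eta=\eta_j$, and $q_je^{-c\eta_j^2}\le C/\zeta$. For irregular $\omega$, we use Lemma 3(i). In either case, (17) is at most
$$
C\vartheta q_j(\eta_j+\rho)\int_{L/2\le|t|\le L}w\ +\ C\vartheta\,\zeta^{-1/2}\,U\int_{\mathbb R}w,
$$
where
$$
U=1+(1+\sqrt\nu)(1+L)\,\zeta^{1/2}\,\mathbf 1\{\text{irregular},\ k\ge1\}.
$$

Now integrate over the remaining variables and sum over $(\mathcal I,\mathbf s)$. By (8), the first term becomes an expectation in the full problem. In the second term, the constraint on $\xi_j$ has disappeared, so it becomes an expectation in the reduced problem $j$. That problem has the same $X$, and hence the same $\vartheta$.

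Put $\mathcal B=\{j\in\mathcal S\setminus\mathcal I:|\mathbf a_j^T\mathbf u|\ge1/2\}$. The expected number of exits from $\mathcal S$ is then at most
$$
C\int\mathbb E\Big[\vartheta\sum_{j\in\mathcal B}q_j(\eta_j+\rho)\Big]d\tau+C\sum_{j\in\mathcal S}\int\mathbb E^{(j)}\big[\vartheta\zeta^{-1/2}U\big]d\tau .\tag{18}
$$

For the first term, let $\Omega=1+\|\mathbf A_{\mathcal S}\|^2/m$, which has bounded moments. Since $|\mathcal B|\le\min(m,4\|\mathbf A_{\mathcal S}\|^2\rho^2)$, we have $|\mathcal B|\le Cm\Omega\zeta^{-2}$. Since $\|\mathbf p\|=1$, we have $\sum_{\mathcal B}q_j^2\le4m$. Hölder's inequality gives
$$
\sum_{j\in\mathcal B}q_j(\eta_j+\rho)\le(1+\rho)\,\zeta^{1/4}|\mathcal B|^{3/8}(4m)^{5/8}\le Cm(1+\rho)\,\Omega^{3/8}\zeta^{-1/2}.
$$
By the Cauchy–Schwarz inequality, (14) and Lemma 2, the first integrand in (18) is at most $Cm\sqrt{\Psi'}$.

For the second term, let $a_{\max}=\max_i\|\mathbf a_i\|$ and $\Lambda=\max_{|\mathcal J|=m}\|\mathbf A_{\mathcal J}\|$. An $m\times n$ standard Gaussian matrix has norm above $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ [15]. A union bound shows that $a_{\max}\le3\sqrt m$ and $\Lambda\le4\sqrt{m\ell}$, except with probability $2e^{-m}$.

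For $k\ge1$, we have $L\le a_{\max}$ and $kL^2\le\Lambda^2$. On the preceding event, irregularity therefore forces $k>m/2$. Hence $L^2\le32\ell$, $\nu\le2\ell$ and $U\le C\ell$. Off that event, use $U\le C\sqrt m(1+a_{\max})^{3/2}$. Altogether $\mathbb EU^2\le C\ell^2$, so each integrand in the second term is at most $C\ell\sqrt{\Psi^{(j)\prime}}$.

By (15), the sum (18) is at most $C(m+\ell|\mathcal S|)\sqrt\Gamma\le Cm\sqrt\Gamma$. The theorem follows from (3). ∎

### C. A Matching Lower Bound as $\sigma\to0$

We next construct a vector whose entries form $D$ blocks of geometrically decreasing size. Each block moves the dual solution by a definite amount, while many irrelevant regressors lie close to the threshold.

**Theorem 2.** *Let $m$ and $N$ satisfy (2), and let $D$ be an integer with $1\le D\le cm/\ell^2$. There are a vector $\mathbf x$ with $|\mathcal S|\le m/\ell$ and a level $\sigma_0>0$ with $\|\mathbf x\|^2/\sigma_0^2\le\ell^4e^{CD}$ such that*
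$$
\mathbb EZ\ge c\,m\sqrt D\qquad\text{for all }0<\sigma\le\sigma_0 .
$$
*With probability tending to one as $m\to\infty$, this $\mathbf x$ minimizes $\|\mathbf z\|_1$ subject to $\mathbf A\mathbf z=\mathbf A\mathbf x$.*

*Proof.* We construct the vector, locate the noise-free dual path, bound its length from below, and then count crossings.

*The construction:* Define $\theta>0$ by
$$
N\phi(\theta)=m\theta/100.\tag{19}
$$
Then $\theta\ge2$ and $\ell\le\theta^2\le C\ell$. Put
$$
k_0=\Big\lfloor\frac m{\theta^2+3}\Big\rfloor,\qquad n=\Big\lfloor\frac m{D(\theta^2+3)^2}\Big\rfloor,\qquad\kappa=10^6 .
$$
Take disjoint index sets $\mathcal G_0,\dots,\mathcal G_D$, with $|\mathcal G_0|=k_0$ and $|\mathcal G_i|=n$ for $i\ge1$. Let $x_j=\theta^2$ on $\mathcal G_0$, let $x_j=\kappa^{-i}$ on $\mathcal G_i$, and let $x_j=0$ elsewhere. For a suitable $c$ in the range of $D$, and for large $m$,
$$
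|\mathcal S|\le\frac m{\theta^2+2},\qquad\frac m{k_0}\le\theta^2+4,\qquad\frac m{8\theta^4}\le nD\le\frac m{\theta^4}.\tag{20}
$$
Lemma 4 provides a dual certificate for $\mathbf x$, which proves the last assertion of the theorem.

From here on, we work in a reduced problem obtained by deleting one column outside $\mathcal S$. Let $\mathcal E$ be the event that all of the following hold:

- some $\mathbf u_*\in\mathcal P$ has $\|\mathbf u_*\|\le1/\theta$ and $\mathbf a_j^T\mathbf u_*=1$ for all $j\in\mathcal S$;
- $\|\sum_{j\in\mathcal G_0}\mathbf a_j\|\le(1+\theta^{-2})\sqrt{k_0m}$;
- $\|\mathbf A_{\mathcal S}\|\le3\sqrt m$ and $\|\boldsymbol\epsilon\|\le2\sqrt m$.

Since $m/\theta^4\to\infty$, Lemma 4 and Gaussian concentration give $\Pr\mathcal E\ge0.99$ for large $m$.

*The noise-free path:* Let $\bar{\mathbf u}(\lambda)$ be the projection of $\mathbf A\mathbf x/\lambda$ onto $\mathcal P$, and let $\bar\rho$ be its norm. It maximizes $\mathbf x^T\mathbf A^T\mathbf u-\lambda\|\mathbf u\|^2/2$ over $\mathcal P$, so $\bar\rho$ is nondecreasing as $\lambda$ decreases. Define
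$$
\Delta(\lambda)=\sum_{j\in\mathcal S}x_j\big(1-\mathbf a_j^T\bar{\mathbf u}(\lambda)\big),
$$
which is a sum of nonnegative terms. On $\mathcal E$, comparison with $\mathbf u_*$ gives
$$
0\le\Delta(\lambda)\le\tfrac\lambda2\big(\theta^{-2}-\bar\rho^2\big).\tag{21}
$$
In particular, $\bar\rho\le1/\theta$. For $\lambda\le m$, (20) and (21) give $\sum_{\mathcal G_0}\mathbf a_j^T\bar{\mathbf u}\ge k_0(1-\theta^{-2})$. The second condition in $\mathcal E$ then yields
$$
\theta^2\le\bar\rho^{-2}\le(\theta^2+4)\Big(\frac{1+\theta^{-2}}{1-\theta^{-2}}\Big)^2\le\theta^2+20,\qquad\lambda\le m.\tag{22}
$$

*The length of the noise-free path:* Let $\lambda_i=m\kappa^{-i-1/2}$ for $i\ge0$, and write $\bar{\mathbf u}_i,\bar\rho_i,\Delta_i$ for the values at $\lambda_i$. Comparing $\bar{\mathbf u}_i$ with $\bar{\mathbf u}_{i+1}$ in the maximization at $\lambda_i$ gives
$$
\Delta_i-\Delta_{i+1}\le\tfrac12\lambda_i\big(\bar\rho_{i+1}^2-\bar\rho_i^2\big).
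$$
On $\mathcal E$, $\Delta_i\to0$ by (21). Summing the geometric series and using (22),
$$
\sum_{i\ge0}\frac{\Delta_i}{\lambda_i}\le\sum_{i\ge0}\big(\bar\rho_{i+1}^2-\bar\rho_i^2\big)\le20\,\theta^{-4}.
$$
On $\mathcal G_i$ we have $x_j=\sqrt\kappa\,\lambda_i/m$. Hence, by (20),
$$
\sum_{i=1}^D\sum_{j\in\mathcal G_i}\big(1-\mathbf a_j^T\bar{\mathbf u}_i\big)\le\frac{20m}{\sqrt\kappa\,\theta^4}\le\frac{nD}4 .\tag{23}
$$

Thus the correlations of block $i$ are close to one, on average, at $\lambda_i$. We now show that they are not at $\lambda_{i-1}$. If $x_j$ is replaced by zero, then changing the sign of $\mathbf a_j$ changes neither $\mathcal P$ nor $\mathbf A\mathbf x$. In that case $\mathbf a_j^T\bar{\mathbf u}$ has mean zero. Since projections are nonexpansive, for $j\in\mathcal G_i$,
$$
\mathbb E\,\mathbf a_j^T\bar{\mathbf u}_{i-1}\le x_j\,\mathbb E\|\mathbf a_j\|^2/\lambda_{i-1}=\kappa^{-1/2}.
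$$
The average of these $nD$ correlations is at least $-1$. By Markov's inequality, it exceeds $1/2$ with probability less than $0.7$.

With probability at least $0.29$, therefore, $\mathcal E$ occurs and this average is at most $1/2$. On that event, (23) gives
$$
\sum_{i=1}^D\Big(\sum_{j\in\mathcal G_i}\mathbf a_j\Big)^T(\bar{\mathbf u}_i-\bar{\mathbf u}_{i-1})\ge\frac{nD}4 .
$$
Each inner sum has norm at most $3\sqrt{mn}$, so
$$
\sum_{i=1}^D\|\bar{\mathbf u}_i-\bar{\mathbf u}_{i-1}\|\ge\frac D{12}\sqrt{\frac nm}.\tag{24}
$$

*Counting the steps:* Put $\sigma_0=\sqrt n\,\kappa^{-D-1/2}/(96\theta)$. Since $\|\mathbf x\|^2\le2m\theta^2$, (20) gives $\|\mathbf x\|^2/\sigma_0^2\le\ell^4e^{CD}$. For $\sigma\le\sigma_0$ and $\lambda\ge\lambda_D$, nonexpansiveness gives, on $\mathcal E$,
$$
\|\mathbf u-\bar{\mathbf u}\|\le\frac{2\sigma_0\sqrt m}{\lambda_D}=\frac{\sqrt{n/m}}{48\,\theta}\le\frac1{48\,\theta^3}.
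$$
Combine this with (22) and (24). With probability at least $0.29$, the noisy path over $\lambda\in[\lambda_D,\lambda_0]$ has length at least $(D/16)\sqrt{n/m}$ and satisfies $1\le L^2\le\theta^2+C$. The latter implies $L\phi(L)\ge c\,\theta\phi(\theta)$.

Finally, sum (7) over the at least $N/2$ columns outside $\mathcal S$, and use (19) and (20):
$$
\mathbb EZ\ge c\,N\theta\phi(\theta)\,D\sqrt{n/m}\ge c\,m\theta^2\sqrt D\,\sqrt{nD/m}\ge c\,m\sqrt D .\qquad∎
$$

## IV. The Cost of Computing a Criterion Along the Path

Let $Z^*(R)$ be the supremum of $\mathbb EZ$ over all $(\mathbf x,\sigma)$ with $|\mathcal S|\le m/\ell$ and $\mathrm{SNR}\le R$.

**Corollary 1.** *There is an absolute constant $b$ such that, under (1) and (2),*
$$
Z^*(R)\asymp m\sqrt{\ln R}\qquad\text{for }\ \ell^{\,b}\le R\le e^{m/\ell^2},
$$
*and*
$$
c\,\frac{m^{3/2}}{\ell}\le Z^*(R)\le C\,m^{3/2}\sqrt{\frac{\ln N}{\ell}}\qquad\text{for }\ e^{m/\ell^2}\le R\le\infty .
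$$

*Proof.* The upper bounds follow from Theorem 1, since $H\le2m/\ell$. For the lower bounds, apply Theorem 2 with $D=\lfloor c_1\min(\ln R,m/\ell^2)\rfloor$. If $c_1$ is small and $b$ is large, then $D\ge1$ and $\ell^4e^{CD}\le R$. ∎

For $N=m^d$ with fixed $d>1$, the worst expected number of steps over all noise levels thus lies between $m^{3/2}/\ln m$ and $m^{3/2}$, up to constants depending on $d$. For $N\asymp m$, it lies between $m^{3/2}$ and $m^{3/2}\sqrt{\ln m}$.

The algorithm in [2] stops after a prescribed number of steps. Running it to the end instead ensures that no value of $\lambda$ is missed. One step takes $\mathrm O(mN)$ arithmetic operations, and the residual norm and determinant required by EFIC come from the Cholesky factor that LARS already maintains. By Theorem 1, the expected cost of scoring every support on the path is at most
$$
Cm^2N\sqrt{\min\{\ln(\ell(1+\mathrm{SNR})),\ H\ln N\}} .
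$$

We remark that a small noise variance does not by itself lengthen the path. If the nonzero entries are $\pm1$, as in the simulations of [2], then $H\le2$ and $\mathbb EZ\le Cm\sqrt{\ln N}$ for every $\sigma$. A long path requires many distinct coefficient scales above the noise, which only a high SNR makes possible.

## V. Conclusion

For independent Gaussian regressors and sparse parameter vectors as in (2), we have determined how the number of steps of the Lasso path depends on the SNR. For the least favorable vector, its expectation is of order $m\sqrt{\ln\mathrm{SNR}}$ throughout the first range in Corollary 1. It then saturates at $m^{3/2}$, up to logarithmic factors that we have not removed. Our regressors are independent and are not rescaled to unit norm, whereas [2] normalizes them and also simulates correlated ones. The corresponding laws for those designs remain open.

## VI. Appendix

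**Lemma 2.** *Consider (1) with $N'$ columns, $N-2\le N'\le N$, and at most $m$ nonzero coefficients. For every $\tau$,*

*(i) $\mathbb E\rho^4\le C$ and $\mathbb E\nu\le C\lambda\sqrt m/\sigma$;*

*(ii) if $N'\ge N-1$, then $\mathbb E\big[\big(\tfrac Nm\bar\Phi(L)\big)^2\big]\le C$ and $\mathbb E\rho\le C/\sqrt\ell$.*

*Proof.* For (i), every $\mathbf u\in\mathcal P$ has $\|\mathbf A^T\mathbf u\|\le\sqrt{N'}$, so $\rho\le\sqrt{N'}\|\mathbf A^\dagger\|$. With $r=N'-m+1$, it is shown in [16] that
$$
\Pr\{\|\mathbf A^\dagger\|\ge t\}\le\big(e\sqrt{N'}/(rt)\big)^r .
$$
Since $N'\le2r$ and $r\ge5$, the fourth moment of $\rho$ is bounded.

The map $\mathbf y\mapsto\lambda\mathbf u$ is Lipschitz, with Jacobian $\boldsymbol\Pi_{\mathcal I}^\perp$ almost everywhere. As in [17], Stein's identity gives $\sigma\,\mathbb E\nu=\lambda\,\mathbb E[\boldsymbol\epsilon^T\mathbf u]\le C\lambda\sqrt m$.

For (ii), we use a sampling argument in the manner of Clarkson and Shor [18]. Append two independent Gaussian columns $i$ and $j$ with zero coefficients. Both $|\mathbf a_i^T\mathbf u|$ and $|\mathbf a_j^T\mathbf u|$ exceed one with probability $4\,\mathbb E\bar\Phi(L)^2$. On this event, (5) shows that each column is active when appended alone. At least one of them is active when both are appended.

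Call an ordered pair $(i,j)$ *marked* if $j$ is active in the enlarged problem and $i$ is active after $j$ is deleted from it. The event above implies that $(i,j)$ or $(j,i)$ is marked. At most $m^2$ pairs are marked, and the at least $N/2+1$ columns with zero coefficient are exchangeable. Hence $4\,\mathbb E\bar\Phi(L)^2\le8m^2/N^2$.

Finally, $\bar\Phi(\sqrt\ell/2)\ge ce^{-\ell/4}$. Markov's inequality gives $\Pr\{L\le\sqrt\ell/2\}\le Ce^{-3\ell/2}$. Together with (i), this yields $\mathbb E\rho\le C/\sqrt\ell$. ∎

**Lemma 3.** *Let $w(t)=(\alpha+\beta t)_+^ne^{-t^2/2}$ with $n\ge0$. Let $L>0$ and $3L/4\le|t|\le L$. Then*

*(i) $w(t)\le C(1+L)\int_{\mathbb R}w$;*

*(ii) if $B,\eta\ge1$ and $(L+\eta)^2\le Bn$, then, with constants depending only on $B$,*
$$
w(t)\le C\Big(\eta+\frac1L\Big)\int_{L/2\le|t'|\le L}w+Ce^{-c\eta^2}\int_{\mathbb R}w .
$$

*Proof.* By reflection, assume $\beta\ge0$. We may also assume $w(t)>0$. For (i), observe that $w(t+a)\ge e^{-3/2}w(t)$ for $0\le a\le1/(1+L)$.

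For (ii) with $t<0$, the function $w$ is nondecreasing on $[t,-L/2]$, an interval of length at least $L/4$. This gives the claim. For $t>0$, put $f=n\beta/(\alpha+\beta t)$, so that
$$
(\ln w)'(t+a)=\frac f{1+fa/n}-t-a .
$$

Suppose first that $f\le t+\eta$, and let $0\le a\le\min\{L/4,1/(2B\eta)\}$. Then $fa/n\le1/2$, and
$$
(\ln w)'(t-a)\le\eta+(2B+1)a\le\eta+\tfrac32 .
$$
Thus $w(t-a)\ge e^{-5/4}w(t)$ on this interval, which gives the first term.

Suppose next that $f>t+\eta$. The derivative above is increasing in $f$, so $(\ln w)'(t+a)\ge\eta-(B+1)a$ for $a\ge0$. Consequently,
$$
w(t+a)\ge e^{3\eta^2/(8(B+1))}\,w(t)\qquad\text{for }\ \frac\eta{2(B+1)}\le a\le\frac\eta{B+1},
$$
which gives the second term. ∎

The last lemma follows the standard Gaussian comparison argument for $\ell_1$ recovery [19], [20], keeping track of the norm of the certificate.

**Lemma 4.** *Let $\theta$ be given by (19), let $|\mathcal S|\le m/(\theta^2+2)$, and let $\mathbf A$ be standard Gaussian with at most $N$ columns. With probability at least $1-\exp(-m/(32\theta^4))$, some $\mathbf u_*\in\mathcal P$ satisfies $\|\mathbf u_*\|\le1/\theta$ and $\mathbf a_j^T\mathbf u_*=1$ for all $j\in\mathcal S$.*

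*Proof.* Define
$$
\mathcal K=\{\mathbf g:\ g_j=\theta\text{ on }\mathcal S,\ |g_j|\le\theta\text{ elsewhere}\},\qquad\psi(\mathbf h)=\min_{\mathbf g\in\mathcal K}\mathbf g^T\mathbf h .
$$
If no such $\mathbf u_*$ exists, then $\mathcal K$ is disjoint from the image of the unit ball under $\mathbf A^T$. Separating these two compact convex sets shows that
$$
F(\mathbf A):=\min_{\|\mathbf h\|=1}\big(\|\mathbf A\mathbf h\|-\psi(\mathbf h)\big)<0 .
$$
For independent standard Gaussian vectors $\mathbf g_1\in\mathbb R^m$ and $\mathbf g_2$, Gordon's comparison theorem [19] gives
$$
\mathbb EF\ge\mathbb E\|\mathbf g_1\|+\mathbb E\min_{\|\mathbf h\|=1}\big(\mathbf g_2^T\mathbf h-\psi(\mathbf h)\big)\ge\sqrt{m-1}-\mathbb E\operatorname{dist}(\mathbf g_2,\mathcal K).
$$
A standard normal variable $g$ satisfies $\mathbb E(|g|-\theta)_+^2\le4\phi(\theta)/\theta^3$. By (19) and $\theta\ge2$,
$$
\mathbb E\operatorname{dist}^2(\mathbf g_2,\mathcal K)\le|\mathcal S|(1+\theta^2)+\frac{0.04\,m}{\theta^2}\le m-\frac{0.6\,m}{\theta^2}.
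$$
Hence $\mathbb EF\ge\sqrt m/(4\theta^2)$ for large $m$. Since $F$ is $1$-Lipschitz in the Frobenius norm, Gaussian concentration completes the proof. ∎
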